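# Bayesian HyperLTL: Deciding Qualitative Observational Properties of Partially-Observed Stochastic Discrete-Event Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhao, Yin and Li proposed HyperLTL as a common language for diagnosability, detectability and opacity, but left stochastic properties outside their framework. We extend HyperLTL with quantifiers that draw a run from an observer's posterior, given its whole infinite observation, and test whether a formula has positive probability. A further quantifier tests whether the real-time posterior of a state predicate tends to one. We prove that model checking is decidable for every finite Markov chain with rational probabilities and arbitrary observation maps sharing a clock. Posterior quantifiers may alternate and nest freely, but may not occur below an ordinary trace quantifier. The proof shows that the almost-sure ω-regular behavior of nested posterior samples is governed by a finite graph, which can be computed by linear programming. Fixed prenex sentences with only Bayesian quantifiers are verifiable in polynomial time when alternation-free, and in polynomial space with one alternation. The latter bound is tight. Three natural extensions of the logic are undecidable.

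**Index Terms:** Discrete-Event Systems, Hidden Markov Models, Property Verification, HyperLTL.

## I. Introduction

### A. Motivation

An observer of a discrete-event system (DES) can discard a hypothesis for two reasons. The hypothesis may contradict the observation. It may also remain consistent forever while its posterior probability tends to zero. With noisy sensors, often only the second reason is available.

Zhao, Yin and Li [1] treat the first kind of inference uniformly in HyperLTL [2], and classify properties by quantifier alternation. They name stochastic properties as lying beyond their method and suggest HyperCTL\* as a next step. However, no logic interpreted over the transition graph can describe the second kind of inference. Two coins have the same graph whether or not their biases differ.

We therefore change the meaning of the quantifiers. "For all runs with the same observation" becomes "for almost all runs under the posterior given that observation". The usual product construction does not apply to this semantics. A posterior sample depends on the entire future observation, and the joint dynamics of several samples depend on the observer's belief, which can take infinitely many values.

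### B. Related Works

Stochastic observational properties have mostly been studied one at a time. Examples are A- and AA-diagnosability [3] and A- and AA-detectability [4], [5]. Chen and Kiefer [6] decide in polynomial time whether two hidden Markov models are mutually singular. This gives a polynomial test for non-uniform AA-diagnosability [7]. Lefaucheux [8] and Darwin and Kiefer [9] combine the singularity test with a subset construction to analyze runs on which one hypothesis is asymptotically rejected. Cui et al. [10] synthesize certificates for a class of stochastic observational properties. Van der Meyden and Patra [11] prove undecidability results for probabilistic temporal-epistemic logic.

The closest work is the Disintegration Temporal Logic of Carelli and Finkbeiner [12], which already uses conditioning by disintegration inside a temporal logic. They decide its qualitative fragment, using one Miyano–Hayashi construction per alternation. Their theorem assumes that the formula is *cascade-compatible* with a *precisely labeled* Markov chain [12, Theorem 20]. We assume no compatibility between the chain and what is observed. The two syntaxes differ, and we do not give a translation between them.

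Conditionally independent copies of a process are known in ergodic theory as relatively independent joinings; see, e.g., [13]. Waiting for the belief to return to a favorable set is a familiar device in filtering [14]. Our linear program is adapted from [6].

### C. Our Results and Contributions

The following results concern finite chains with rational probabilities and observers sharing a clock.

- **Structure.** For any finite family of nested posterior samples, one finite graph determines which ω-regular events are null. It also determines the supports of the successive conditional laws (Theorem 1). For a fixed number of samples, it is computable in polynomial time (Theorem 2).
- **Decidability.** Every formula of Bayesian HyperLTL is equivalent, outside a null set, to a computable ω-regular condition on the hidden runs (Theorem 4). This is the main result. It includes convergence of real-time posteriors of state predicates to one (Theorem 3).
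- **Complexity.** A fixed prenex Bayesian sentence is in P without alternation, and in $(d-1)$-EXPSPACE with $d\ge1$ alternations (Theorem 5). The bound is tight for $d=1$.
- **Boundaries.** Decidability is lost by allowing a posterior threshold $1/2$, a limit superior in place of the limit, or Bayesian quantifiers below ordinary ones (Theorem 6).

### D. Organization

Section II defines the logic. Section III proves the structure theorem, and Section IV makes it effective. Section V treats model checking. Section VI expresses observational properties in the logic, and Section VII concludes.

## II. Preliminaries

### A. System Model

**Definition 1 (Stochastic Kripke Structure).** A stochastic Kripke structure $K$ consists of a set $Q$ of $n$ states, a rational initial distribution $\iota$, a rational stochastic matrix $T$, a labeling by atomic propositions, and finitely many observation maps $h_a:Q\to\mathcal O_a$.

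A stochastic DES that is live and has no unobservable cycle yields such a structure. Cut each string immediately after every observable event, and record the plant state together with the last observation, initially $\epsilon$. The transition probabilities solve a linear system. This is the construction of [1] with a fixed choice of cutting points.

A *run* is a sequence in $Q^\omega$ whose prefixes all have positive probability. We write $\rho[t]$, $\rho[s,t]$ and $\rho[t,\infty]$ for letters, factors and suffixes, and identify a finite word with its cylinder.

Let $X$ be the random run. Its law is $P$ when started from $\iota$, and $P_q$ when started from $q$. Let $\nu_q^a$ be the law of $h_a(X)$ under $P_q$. For a nonnegative vector $\mu$, put $\nu_\mu^a=\sum_q\mu(q)\nu_q^a$.

The *posterior* $\kappa_a(y,\cdot)$ is a Borel version of the conditional law of $X$ given $h_a(X)=y$. For each event $E$, martingale convergence gives

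$$P\big(E\mid h_a(X[0,t])=y[0,t]\big)\longrightarrow\kappa_a(y,E)\quad\text{for almost every }y. \tag{1}$$

Thus $\kappa_a(y,E)=0$ means that observer $a$ asymptotically rejects $E$. We omit $a$ when it is clear.

### B. Bayesian HyperLTL

The atoms are $\mathsf p^\pi$ for a proposition $\mathsf p$, state equality $x^\pi=x^{\pi'}$, and observation equality $o_a^\pi=o_a^{\pi'}$. A *state predicate* $\theta$ is a Boolean combination of atoms. Ordinary formulae $\psi$ and Bayesian formulae $\phi$ are given by

$$
\begin{aligned}
\psi&::=\theta\mid\neg\psi\mid\psi\vee\psi\mid\bigcirc\psi\mid\psi\,\mathcal U\,\psi\mid\psi\,\mathcal S\,\psi\mid\exists\pi.\psi,\\
\phi&::=\psi\mid\neg\phi\mid\phi\vee\phi\mid\bigcirc\phi\mid\phi\,\mathcal U\,\phi\mid\phi\,\mathcal S\,\phi\mid\exists^+\pi{\sim_a}\pi'.\phi\mid\forall^{\lim}\pi{\sim_a}\pi'.\theta .
\end{aligned}
$$

Here $\mathcal S$ is "since". We use the derived operators $\lozenge$, $\square$ and $\boxminus$ ("always so far").

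A formula is evaluated at an assignment $\Pi$ and an instant $t$. Each quantifier selects a whole run starting at instant $0$, and evaluation continues at $t$. The quantifier $\exists$ ranges over all runs. With $y=h_a(\Pi(\pi'))$, the new quantifiers have the following meaning.

- $\exists^+\pi{\sim_a}\pi'.\phi$ holds if $\kappa_a\big(y,\{\rho:\Pi[\pi\mapsto\rho],t\models\phi\}\big)>0$.
- $\forall^{\lim}\pi{\sim_a}\pi'.\theta$ holds if $e_s\to0$, where

$$e_s=P\big(\Pi[\pi\mapsto X],s\not\models\theta\ \big|\ h_a(X[0,s])=y[0,s]\big). \tag{2}$$

Set $e_s=0$ if the conditioning event is null. We abbreviate $\neg\exists^+\neg$ by $\forall^1$.

A *sentence* is $\exists^+\pi_1.\phi$ or $\forall^1\pi_1.\phi$, where only $\pi_1$ is free in $\phi$. It asserts that $\phi$ holds at instant $0$ with positive $P$-probability, or with probability one, respectively.

Ordinary formulae define ω-regular sets, so all truth sets are Borel by induction. Theorem 4 will show that the truth of a sentence does not depend on the versions $\kappa_a$.

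### C. Known Facts

We use the effective equivalence of monadic second-order logic (MSO) on ω-words and deterministic parity automata [15]. We also use that a nondeterministic co-Büchi automaton with $m$ states has a deterministic equivalent with at most $3^m$ states, constructible on the fly [16]. BSCC stands for bottom strongly connected component.

For a fixed observer, put $N_o(q,q')=T(q,q')$ if $h(q)=o$, and $N_o(q,q')=0$ otherwise. Extend this multiplicatively to words. Let $\delta_q$ denote the unit row vector at $q$.

**Fact 1** ([6, Proposition 3 and Theorem 7]).

(a) We have $\nu_\mu=\nu_{\mu'}$ iff these measures agree on all words of length $2n$. This is equivalent to a linear system in $(\mu,\mu')$ that is computable in polynomial time.

(b) If $\nu_q$ and $\nu_r$ are not mutually singular, there are a word $w$ and nonzero nonnegative vectors $\mu\le\delta_qN_w$ and $\mu'\le\delta_rN_w$ with $\nu_\mu=\nu_{\mu'}$.

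## III. Posterior Samples in a Finite Graph

### A. The Posterior Product

The posterior quantifiers above a subformula form a *scheme*

$$\sigma=((j_2,a_2),\dots,(j_k,a_k)),\qquad j_i<i.$$

The run $\pi_i$ is drawn from the posterior that observer $a_i$ holds after watching $\pi_{j_i}$. Hence $\bar\pi=(\pi_1,\dots,\pi_k)$ has law

$$J_\sigma(d\bar\pi)=P(d\pi_1)\prod_{i=2}^k\kappa_{a_i}\big(h_{a_i}(\pi_{j_i}),d\pi_i\big).$$

By induction, every $\pi_i$ has law $P$. In particular, $J_\sigma$ does not depend on the versions $\kappa_a$.

Let $V_\sigma$ be the graph on the tuples $\bar z\in Q^k$ satisfying $h_{a_i}(z_i)=h_{a_i}(z_{j_i})$ for all $i\ge2$. It has an edge $\bar z\to\bar z'$ when all $T(z_i,z_i')$ are positive. A *history* is a finite path of $V_\sigma$ starting in $(\operatorname{supp}\iota)^k$. Almost surely, every prefix of $\bar\pi$ is a history.

We next introduce reference measures that do not depend on $\iota$. Put $\lambda_a=\sum_q\nu_q^a$, and let $\kappa_a^\circ$ be the posterior for the uniform initial distribution. Let $\kappa_{a,q}(y,\cdot)$ be the restriction of $\kappa_a^\circ(y,\cdot)$ to sequences starting at $q$, and let $f_{a,q}(y)$ be its mass. Then

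$$P_q\big(h_a(X)\in dy,\ X\in d\rho\big)=\lambda_a(dy)\,\kappa_{a,q}(y,d\rho),\qquad \nu_q^a=f_{a,q}\lambda_a,\qquad\sum_qf_{a,q}=1. \tag{3}$$

For $\bar z\in Q^k$, define the subprobability measure

$$R_{\bar z}(d\bar\rho)=P_{z_1}(d\rho_1)\prod_{i=2}^k\kappa_{a_i,z_i}\big(h_{a_i}(\rho_{j_i}),d\rho_i\big).$$

It has two elementary properties.

**(R1)** Its projection on the first $i$ coordinates is at most $R_{(z_1,\dots,z_i)}$.

**(R2)** Its $i$th marginal is at most $P_{z_i}$, and it is carried by paths of $V_\sigma$ starting at $\bar z$.

Property (R1) holds because each kernel has mass at most one. For (R2), suppose inductively that $\rho_{j_i}$ has law at most $P_{z_{j_i}}$. Its observation $y$ then has law at most $\lambda_{a_i}$. By (3), the law of $(y,\rho_i)$ is at most that of $(h_{a_i}(X),X)$ under $P_{z_i}$. Both assertions follow.

**Definition 2 (Posterior Product).** A tuple $\bar z$ is *viable* if $R_{\bar z}\ne0$. The *posterior product* $H_\sigma$ is the subgraph of $V_\sigma$ induced by the viable tuples.

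**Example 1.** A mode, normal or faulty, is chosen at random initially and never changes. The system emits independent bits, with bias $\alpha$ in the normal mode and $\beta$ in the faulty mode, where $0<\alpha,\beta<1$. Its states are pairs consisting of a mode and the current bit.

For $k=2$, the mass of $R_{(q,r)}$ is $\int f_qf_r\,d\lambda$. By the law of large numbers, a pair with equal bits and different modes is viable iff $\alpha=\beta$. The graph $V_\sigma$ is the same for all $\alpha,\beta$.

### B. Restarting the Samples

Let $\bar u=(u_1,\dots,u_k)$ be a history ending in $\bar z$ at instant $t$. For $i\ge2$, put

$$w_i=h_{a_i}(u_i[0,t-1]),\qquad\eta_i(q)=P\big(X[t]=q\mid h_{a_i}(X[0,t-1])=w_i\big).$$

Define $Z(\bar u)=\prod_{i\ge2}\eta_i(z_i)\in(0,1]$ and $Z_t=Z(\bar\pi[0,t])$. Let $\mathcal F_t$ be the σ-field generated by $\bar\pi[0,t]$. We drop the subscript $\sigma$ when it is fixed.

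The next lemma bounds the influence of the beliefs by the single number $Z_t$, and shows that this number does not tend to zero.

**Lemma 1.** With this notation:

(a) The measure $E\mapsto J(\bar u,\ \bar\pi[t,\infty]\in E)$ has the same null sets as $R_{\bar z}$. In particular, $J(\bar u)>0$ iff $\bar z$ is viable.

(b) If $\bar z$ is viable, then $J(\bar\pi[t,\infty]\in E\mid\bar u)\ge Z(\bar u)R_{\bar z}(E)$ for every Borel set $E$.

(c) For $0<\varepsilon<1$, we have $J(Z_t<\varepsilon^k)\le kn\varepsilon$. Hence $J(Z_t\to0)=0$.

(d) A finite path $\gamma$ of $V$ starting at $\bar x$ satisfies $R_{\bar x}(\gamma)>0$ iff its last tuple is viable.

*Proof.* Fix $i\ge2$. Write $P(w_i)$ for the probability of observing $w_i$, and put

$$g_i(y)=\sum_q\eta_i(q)f_{a_i,q}(y)\le1.$$

On the event that $w_i$ is observed, the remaining observation has measure $P(w_i)\nu^{a_i}_{\eta_i}=P(w_i)g_i\lambda_{a_i}$. For $\nu^{a_i}_{\eta_i}$-almost every $y$, we have $g_i(y)>0$ and

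$$\kappa_{a_i}\big(w_iy,\{X[0,t]=u_i,\ X[t,\infty]\in d\rho\}\big)=\frac{P(u_i)}{P(w_i)}\,\frac{\kappa_{a_i,z_i}(y,d\rho)}{g_i(y)}. \tag{4}$$

Indeed, multiplying the right side by $P(w_i)g_i(y)\lambda_{a_i}(dy)$ gives the correct joint law, by (3) and the Markov property.

We substitute (4) into the definition of $J$ for $i=2,\dots,k$ in turn, with $y=h_{a_i}(\rho_{j_i})$. The exceptional values of $y$ are harmless. The path $u_{j_i}$ also produces $w_i$, so $\eta_i(z_{j_i})>0$. By (R2), the law of $y$ under $R_{(z_1,\dots,z_{i-1})}$ is therefore absolutely continuous with respect to $\nu^{a_i}_{\eta_i}$. We obtain

$$J(\bar u,\ \bar\pi[t,\infty]\in d\bar\rho)=c_{\bar u}\,D(\bar\rho)\,R_{\bar z}(d\bar\rho),\qquad D(\bar\rho)=\prod_{i\ge2}\frac1{g_i(h_{a_i}(\rho_{j_i}))},$$

where $c_{\bar u}>0$ and $1\le D<\infty$ almost everywhere. This proves (a).

Integrate $D$ over $\rho_k,\rho_{k-1},\dots,\rho_2$, in that order. The integration over $\rho_i$ contributes $f_{a_i,z_i}/g_i\le1/\eta_i(z_i)$. Thus $\int D\,dR_{\bar z}\le1/Z(\bar u)$. Together with $D\ge1$, this proves (b).

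For (c), the $i$th factor of $Z_t$ is a function of $\pi_i$ alone, and $\pi_i$ has law $P$. Given $w_i$, this factor is below $\varepsilon$ with probability

$$\sum_{q:\,\eta_i(q)<\varepsilon}\eta_i(q)\le n\varepsilon.$$

A union bound gives the first assertion. Fatou's lemma then gives $J(Z_t\to0)\le kn\varepsilon$ for every $\varepsilon$.

For (d), take $\iota$ uniform, which does not change the measures $R$. The restriction of $J$ to $\bar\pi[0]=\bar x$ is then $R_{\bar x}/n$. Apply (a). ∎

By (a) and (d), $J$ and all the measures $R_{\bar z}$ are carried by paths of $H$. Every viable tuple has a viable successor, and every tuple that can reach a viable tuple is viable.

Lévy's zero-one law states that $J(A\mid\mathcal F_s)\to1_A$ almost surely. Combining it with (c) gives the following principle.

**(L)** For an event $A$ and a constant $c>0$, almost every $\bar\pi$ satisfying $J(A\mid\mathcal F_s)\ge cZ_s$ for all large $s$ belongs to $A$.

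### C. The Structure Theorem

Let $\mathcal D$ be a finite deterministic automaton over $Q^k$ with transition function $\Delta$. The graph $H\times\mathcal D$ has an edge $(\bar z,d)\to(\bar z',\Delta(d,\bar z'))$ for each edge $\bar z\to\bar z'$ of $H$.

If $\sigma'$ extends $\sigma$ by further variables, let $\Lambda(\bar\pi,\cdot)$ be the conditional law of the extended tuple given its first $k$ coordinates. It is the product of the additional posterior kernels.

**Theorem 1 (Structure of Posterior Samples).** For $J_\sigma$-almost every $\bar\pi$, the following hold.

(i) For every instant $t$ and state $d$ of $\mathcal D$, the path of $H_\sigma\times\mathcal D$ that starts at $(\bar\pi[t],d)$ and follows $\bar\pi$ enters a BSCC and visits each of its vertices infinitely often.

(ii) A history $\bar u$ of $\sigma'$ has $\Lambda(\bar\pi,\bar u)>0$ iff it extends to an infinite path of $H_{\sigma'}$ whose projection is $\bar\pi$.

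Part (i) says that the samples behave qualitatively like a Markov chain on $H_\sigma$. Part (ii) turns positive posterior probability into the existence of a path. It is the part that allows quantifiers to alternate.

*Proof.* (i) Fix $t$ and $d$. For each vertex $v$ of $H\times\mathcal D$, choose a finite path $\gamma_v$ from $v$ that enters a BSCC and visits all its vertices. By Lemma 1(d), the projections of these finitely many paths have $R$-measure at least some $c>0$.

For $r\ge t$, let $A_r$ be the event that, at some instant at least $r$, the path is at a vertex $v$ and then follows $\gamma_v$. Lemma 1(b) gives $J(A_r\mid\mathcal F_s)\ge cZ_s$ for all $s\ge r$. By (L), all the events $A_r$ occur almost surely. The first completed $\gamma_v$ enters a BSCC, and each later one visits all its vertices.

(ii) ($\Rightarrow$) The measure $J_{\sigma'}$ is carried by paths of $H_{\sigma'}$. By Fubini's theorem, so is $\Lambda(\bar\pi,\cdot)$ for almost every $\bar\pi$.

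($\Leftarrow$) There are countably many histories, so fix $\bar u$. Put $A=\{\bar\pi:\Lambda(\bar\pi,\bar u)>0\}$. Then

$$J_{\sigma'}(\bar u,\ \bar\pi\notin A)=0. \tag{5}$$

Let $\bar v$ be a path of $H_{\sigma'}$ extending $\bar u$ and ending in $\bar z$ at instant $s$. Let $\bar g$ be its projection, ending in $\bar x$. Let $N$ be the set of continuations $\bar\rho$ from $\bar x$ such that $\bar g[0,s-1]\bar\rho\notin A$.

By (5) and Lemma 1(a) applied to $\bar v$, the projection of $R_{\bar z}$ gives measure zero to $N$. By (R1),

$$R_{\bar x}(N^c)\ge\|R_{\bar z}\|\ge c,$$

where $c>0$ is the least total mass $\|R_{\bar z}\|$ over the viable tuples of $\sigma'$. Lemma 1(b) now yields $J_\sigma(A\mid\bar g)\ge cZ(\bar g)$.

If $\bar u$ extends to an infinite path of $H_{\sigma'}$ over $\bar\pi$, this inequality holds for every sufficiently long prefix $\bar g$ of $\bar\pi$. By (L), almost every such $\bar\pi$ lies in $A$. ∎

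## IV. Computing the Posterior Product

Viability is defined by an integral over infinite runs. We reduce it to linear programs.

**Definition 3 (Covering).** A set $B\subseteq Q$ *covers* $q$ for observer $a$, written $q\lhd_aB$, if there are nonnegative vectors $\mu,\mu'$ with

$$\mu(q)\ge1,\qquad\operatorname{supp}\mu'\subseteq B,\qquad\nu^a_\mu=\nu^a_{\mu'}.$$

Covering is monotone in $B$. By Fact 1(a) and linear programming, it is decidable in polynomial time. Let $\mathrm{post}_o(B)$ be the set of successors of states in $B$ that have observation $o$.

**Lemma 2.** Fix an observer.

(a) If $q\lhd B$, then $\sum_{r\in B}f_r>0$ holds $\nu_q$-almost everywhere.

(b) If $q\lhd B$ and $T(q,q')>0$, then $q'\lhd\mathrm{post}_{h(q')}(B)$.

(c) Given states $q,r$ and a sequence $\rho$, put $B_0=\{r\}$ and $B_{t+1}=\mathrm{post}_{h(\rho[t+1])}(B_t)$. For $P_q$-almost every $\rho$ with $f_r(h(\rho))>0$, there is a $t$ such that $\rho[t]\lhd B_t$.

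*Proof.* (a) We have $\nu_q\le\nu_\mu=\nu_{\mu'}=\sum_{r\in B}\mu'(r)f_r\lambda$.

(b) Shifting by one instant gives $\nu_{\mu T}=\nu_{\mu'T}$. Restrict both vectors to the states with observation $h(q')$. This preserves the equality. The first vector is positive at $q'$, and the second is supported in $\mathrm{post}_{h(q')}(B)$. Rescale.

(c) Under $P_q$, the pairs $(\rho[t],B_t)$ form a finite Markov chain, as in [8], [9]. Call $(p,B)$ *singular* if $\nu_p\perp\nu_{r'}$ for every $r'\in B$.

First, every nonsingular pair can reach a covered pair. Apply Fact 1(b) to $p$ and a suitable $r'\in B$, obtaining $w,\mu,\mu'$. Pick $p'\in\operatorname{supp}\mu$. There is a path from $p$ to $p'$ with observation $w\,h(p')$. The subset reached along this path contains every state of $\operatorname{supp}\mu'$ with observation $h(p')$. Restricting $\mu,\mu'$ to this observation and rescaling shows that the subset covers $p'$.

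Second, almost no $\rho$ with $f_r(h(\rho))>0$ visits a singular pair. Suppose that a path $u$ from $q$ leads to a singular pair $(u[t],B_t)$. Choose a Borel set $C$ of observations starting with $h(u[t])$ such that $\nu_{u[t]}(C)=1$ and $\nu_{r'}(C)=0$ for all $r'\in B_t$. With $w=h(u[0,t-1])$, we get $\nu_r(wC)=0$. Hence $f_r=0$ holds $\lambda$-almost everywhere on $wC$. Almost every extension of $u$ has its observation in $wC$, and $\nu_q\le\lambda$. There are countably many $u$, so the assertion follows.

Finally, a finite Markov chain has probability zero of avoiding a target forever while visiting only states from which the target is reachable. This proves (c). ∎

**Theorem 2 (Computation of the Posterior Product).** For a scheme with $k$ variables, $H_\sigma$ is computable in time $|K|^{O(k)}$. It depends only on the transition graph, the observation maps and the relations $\lhd_a$.

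The algorithm removes the variables one at a time, using covering as a quantifier over states.

*Proof.* Let $V_i$ be the graph for the first $i$ variables. Fix $\bar z\in V_k$, and let $W_k$ be the set of tuples reachable from $\bar z$, including $\bar z$. For $i=k,\dots,2$, put

$$W_i(\bar x)=\{q:(\bar x,q)\in W_i\},\qquad W_{i-1}=\{\bar x\in V_{i-1}:x_{j_i}\lhd_{a_i}W_i(\bar x)\}.$$

We claim that $\bar z$ is viable iff $W_1\ne\emptyset$. This proves the theorem, since each $\bar z$ requires one reachability computation and at most $kn^{k-1}$ linear programs.

Every $W_i$ is closed under successors. This is clear for $W_k$. If it holds for $W_i$, and $\bar x\to\bar x'$ is an edge of $V_{i-1}$, then

$$\mathrm{post}_o(W_i(\bar x))\subseteq W_i(\bar x')\qquad\text{for }o=h_{a_i}(x'_{j_i}). \tag{6}$$

Lemma 2(b) gives closure of $W_{i-1}$.

We now show that $W_i$ contains a viable tuple iff $W_{i-1}$ does. Write $y=h_{a_i}(\rho_{j_i})$, so that

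$$\|R_{(\bar x,r)}\|=\int f_{a_i,r}(y)\,R_{\bar x}(d\bar\rho). \tag{7}$$

($\Rightarrow$) Let $(\bar x,r)\in W_i$ be viable. By (7), $f_{a_i,r}(y)>0$ on a set of positive $R_{\bar x}$-measure. Almost every $\bar\rho$ in this set consists of viable tuples. By (R2) and Lemma 2(c), almost every one also has an instant $t$ with $\rho_{j_i}[t]\lhd_{a_i}B_t$. Choose such a $\bar\rho$. Iterating (6) gives $B_t\subseteq W_i(\bar\rho[t])$. Thus the viable tuple $\bar\rho[t]$ belongs to $W_{i-1}$.

($\Leftarrow$) Let $\bar x\in W_{i-1}$ be viable. By (R2) and Lemma 2(a), the sum $\sum_{r\in W_i(\bar x)}f_{a_i,r}(y)$ is positive $R_{\bar x}$-almost everywhere. By (7), some $(\bar x,r)\in W_i$ is viable.

The set $W_k$ contains a viable tuple iff $\bar z$ is viable, and all one-element tuples are viable. The claim follows. ∎

## V. Verification of Bayesian HyperLTL

### A. Real-Time Posteriors

Consider $\forall^{\lim}\pi{\sim_a}\pi_j.\theta$ under a scheme $\sigma$, and let $\sigma'$ extend $\sigma$ by $(j,a)$. Call a tuple of $V_{\sigma'}$ *exposed* if it starts a finite path of $V_{\sigma'}$ that projects into $H_\sigma$ and ends in a tuple violating $\theta$. Paths of length zero are allowed.

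This path need not stay in $H_{\sigma'}$. An explanation that will later be rejected still contributes to the current posterior.

**Theorem 3 (Elimination of Limits).** The following formulae are equivalent $J_\sigma$-almost everywhere:

$$\forall^{\lim}\pi{\sim_a}\pi_j.\theta\qquad\text{and}\qquad\forall^1\pi{\sim_a}\pi_j.\ \lozenge\neg\mathrm{exposed},$$

where the second is evaluated at instant $0$. Moreover, the error $e_s$ of (2) tends to zero in probability iff it tends to zero almost surely.

*Proof.* Let $C$ be the event that all tuples of $(\bar\pi,\pi)$ are exposed. We must show that $e_s\to0$ iff $\Lambda(\bar\pi,C)=0$, almost surely.

($\Leftarrow$) We may assume that $\bar\pi$ is a path of $H_\sigma$ and that (1) holds for all cylinders at $y=h_a(\pi_j)$. Let $C_r$ be the set of $\rho$ such that $(\bar\pi,\rho)$ is exposed at instants $0,\dots,r$. It is a finite union of cylinders.

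Any run that produces $y[0,s]$ and violates $\theta$ at an instant $s\ge r$ belongs to $C_r$. Therefore

$$\limsup_s e_s\le\lim_sP\big(C_r\mid h_a(X[0,s])=y[0,s]\big)=\kappa_a(y,C_r).$$

As $r\to\infty$, the right side decreases to $\Lambda(\bar\pi,C)$.

($\Rightarrow$) Fix a witnessing path for every exposed tuple. Let $b$ bound their lengths. Let $c>0$ be a lower bound on the $R$-measures of their projections and on the products of transition probabilities along their last coordinates. Put

$$m_s=\max\Big\{P\big(X[s]=q\mid h_a(X[0,s-1])=y[0,s-1]\big):(\bar\pi[s],q)\text{ is exposed}\Big\},$$

with $\max\emptyset=0$. This variable is $\mathcal F_s$-measurable.

Suppose $m_s>0$, and take the witness for a maximizing $q$. Let $\ell\le b$ be its length. By Lemma 1(b), $\bar\pi$ follows its projection with conditional probability at least $cZ_s$. In that case $e_{s+\ell}\ge cm_s$. Indeed, the last coordinate of the witness has probability at least $cm_s$ given $y[0,s-1]$, and conditioning on the observations it produces can only increase this probability. Hence

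$$J_\sigma\Big(\max_{0\le\ell\le b}e_{s+\ell}\ge cm_s\ \Big|\ \mathcal F_s\Big)\ge cZ_s. \tag{8}$$

Fix a rational $\varepsilon>0$ and an instant $r$. Whenever $s\ge r$ and $Z_sm_s\ge\varepsilon$, inequality (8) gives conditional probability at least $c\varepsilon$ to the event $\{\exists t\ge r:e_t\ge c\varepsilon\}$. By Lévy's law, this event occurs almost surely if $Z_sm_s\ge\varepsilon$ infinitely often. Thus $e_s\to0$ implies $Z_sm_s\to0$, almost surely.

Let $Z_s'$ be the variable of Lemma 1 for $\sigma'$. On $C$ we have $Z'_s\le Z_sm_s$. Lemma 1(c) gives $J_{\sigma'}(C,\ e_s\to0)=0$, and Fubini's theorem completes this direction.

For the last assertion, suppose that almost-sure convergence fails. Then $J_{\sigma'}(C)>0$. By (8),

$$\mathbb E\max_{0\le\ell\le b}e_{s+\ell}\ge c^2\,\mathbb E[Z_sm_s]\ge c^2\,\mathbb E[Z'_s1_C].$$

The right side is bounded away from zero by Lemma 1(c). Since $0\le e_s\le1$, convergence in probability fails too. ∎

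### B. Decidability

**Theorem 4 (Decidability of Bayesian HyperLTL).** Let $K$ be a stochastic Kripke structure, and let $\phi$ be a Bayesian formula whose free variables belong to a scheme $\sigma$. One can compute an MSO formula $\chi(t)$ over the alphabet $Q^k$ such that, for $J_\sigma$-almost every $\bar\pi$ and all $t$,

$$\bar\pi,t\models\phi\iff\bar\pi\models\chi(t).$$

Consequently, model checking of sentences is decidable. If only $\pi_1$ is free in $\phi$, the probability that $\phi$ holds at instant $0$ is rational and computable.

*Proof.* We use induction on $\phi$. Ordinary formulae translate directly into MSO. So do the Boolean and temporal connectives, and they introduce no new exceptional runs. Exposure is a computable predicate on tuples by Theorem 2. Theorem 3 therefore reduces $\forall^{\lim}$ to $\forall^1$ applied to an MSO condition.

It remains to eliminate $\exists^+$. We treat a whole block of these quantifiers at once. Suppose the block extends $\sigma$ to $\sigma'$ and has body $\phi'$. It holds iff the truth set of $\phi'$ has positive $\Lambda(\bar\pi,\cdot)$-measure.

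By induction, there is a deterministic parity automaton $\mathcal D$ that reads the extended tuple with instant $t$ marked, and agrees with $\phi'$ outside a $J_{\sigma'}$-null set. Form $H_{\sigma'}\times\mathcal D$ using the unmarked letters. Call a BSCC *accepting* if its set of priorities satisfies the parity condition.

Let $U_t$ be the union of the histories of $H_{\sigma'}$ that contain instant $t$ and, when read with $t$ marked, end in an accepting BSCC. Apply Theorem 1(i), starting from the state that $\mathcal D$ reaches after reading the mark. It shows that $U_t$ equals the truth set of $\phi'$ at $t$, up to a null set. By Fubini's theorem, the block is almost everywhere equivalent to $\Lambda(\bar\pi,U_t)>0$.

The set $U_t$ is a countable union of histories. By Theorem 1(ii), the last condition is almost everywhere equivalent to the following:

> Some infinite path of $H_{\sigma'}$ projects to $\bar\pi$ and belongs to $U_t$.

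A nondeterministic co-Büchi automaton with $O(|H_{\sigma'}||\mathcal D|)$ states checks this condition. It guesses the missing coordinates, verifies that they form a path of $H_{\sigma'}$ from initial states, and simulates $\mathcal D$. It accepts if it eventually stays in an accepting BSCC. The automaton does not depend on $t$, and the exceptional sets over all $t$ have null union. This completes the induction.

For one free variable, we are left with the probability of an ω-regular event in a rational finite Markov chain. It is rational and computable [17, Chapter 10]. ∎

**Example 2.** The formula $\chi$ must be allowed to read the hidden run. In Example 1 with $\alpha\ne\beta$, consider the observations under which the faulty mode has positive posterior. This set has probability one for one coin and zero for the other. No ω-regular set of observations has that property, since almost-sure satisfaction depends only on the transition graph; compare [6, Section 3.2]. On hidden runs, however, the event agrees almost surely with "the mode is faulty".

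### C. Complexity and Two Consequences

A *prenex Bayesian sentence* consists of Bayesian quantifiers followed by a quantifier-free formula. Its last quantifier may be $\forall^{\lim}$, which counts as $\forall^1$ when alternations are counted.

**Theorem 5 (Complexity by Alternation Depth).** Fix a prenex Bayesian sentence with $d$ alternations. As a function of $K$, its verification problem is in P if $d=0$. It is in $(d-1)$-EXPSPACE if $d\ge1$, where $0$-EXPSPACE is PSPACE. For some sentence with $d=1$, the problem is PSPACE-complete.

*Proof.* All posterior products and the exposure predicate are computable in polynomial time. The quantifier-free body has a fixed deterministic parity automaton over the truth values of its atoms.

Eliminate the $d$ inner blocks as in Theorem 4. Complementing a deterministic parity automaton does not change its size, and each determinization costs one exponential. The resulting automaton $\mathcal D$ has at most $d$-fold exponential size.

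After negating if necessary, the outer block is existential. By Lemma 1(a) and Theorem 1(i), it holds iff some history reaches an accepting BSCC of $H_\sigma\times\mathcal D$. For $d=0$, this takes polynomial time. For $d\ge1$, store the preceding automata and construct the last one on the fly. The BSCC test uses nested reachability queries, which need space polylogarithmic in the size of the graph. This gives the stated bound.

For hardness, consider $\forall^1\pi_1.\exists^+\pi_2{\sim}\pi_1.\neg S^{\pi_2}$. Take an equal mixture of two disjoint hidden Markov models with observation laws $\nu$ and $\nu'$, and label the first by $S$. The posterior of $\neg S$ is $d\nu'/d(\nu+\nu')$, so the sentence holds iff $\nu\ll\nu'$. Equivalently, the likelihood ratio of $\nu'$ to $\nu$ has a positive limit $\nu$-almost surely. Deciding this is PSPACE-hard [9, Proposition 11 and Theorem 17(3)]. ∎

**Corollary 1 (Unknown Probabilities).** Fix a sentence, the labels, the observation maps and the supports of $\iota$ and $T$. The real probability values satisfying the sentence form an effectively computable semialgebraic set.

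*Proof.* Rationality was used only for computation. By Theorems 2–4, the verdict is determined by the finite table of statements $q\lhd_aB$. By Fact 1(a), each statement is an existential formula over the reals in the entries of $T$. Take the union over the accepting tables, and apply quantifier elimination for the reals. ∎

The common clock can be dropped if runs are never compared instant by instant.

**Corollary 2 (Different Masks).** Consider a finite live stochastic DES with rational probabilities and masks $M_1,\dots,M_m$, none having an unobservable cycle. Starting from ω-regular events, apply finitely many Boolean operations and operations $E\mapsto\{P(E\mid M_i)>0\}$, where conditioning is on the whole masked string. The result equals a computable ω-regular event up to a null set.

*Proof.* It suffices to treat one conditioning step with $E$ ω-regular. Take the product of the plant with a deterministic parity automaton for $E$. Almost surely, $E$ is the event of entering the union $F$ of the accepting BSCCs, and $F$ is never left. Build the stochastic Kripke structure of this product for $M_i$, and apply Theorem 4 to $\exists^+\pi_2{\sim}\pi_1.\lozenge F^{\pi_2}$. A finite transducer maps plant runs to runs of this structure, and its inverse image preserves ω-regularity. ∎

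### D. Undecidable Extensions

**Theorem 6 (Boundaries).** Each of the following extensions makes model checking undecidable:

(a) testing whether a posterior probability exceeds $1/2$;

(b) testing whether the real-time posterior of a state predicate has limit superior one;

(c) allowing a Bayesian quantifier below an ordinary quantifier.

*Proof.* Let $\mathcal A$ be a rational probabilistic automaton over an alphabet $\Gamma$, with acceptance probabilities $\mathcal A(w)$. Build a chain that draws and displays uniform letters from $\Gamma\cup\{\#\}$, while simulating $\mathcal A$ in its hidden state. On $\#$, it enters `acc` or `rej`, according to the current state of $\mathcal A$. Both are observed as $\#$.

(a) Make these two states absorbing. The observations $w\#^\omega$ each have positive probability and together have probability one. Given $w\#^\omega$, the posterior of reaching `acc` is $\mathcal A(w)$. The extension therefore expresses the existence of $w$ with $\mathcal A(w)>1/2$, which is undecidable [18].

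(b) Instead, restart the simulation after each $\#$. The posterior of `acc` is $\mathcal A(w)$ at the end of a block $w\#$, and zero elsewhere. Almost surely every block occurs infinitely often, so the limit superior is $\sup_w\mathcal A(w)$. Whether this equals one is undecidable [19].

(c) It is undecidable whether a probabilistic Büchi automaton accepts some word with positive probability [20]. Let $B$ be its state set and $m$ a common denominator of its probabilities. Represent its transitions by a function $g:B\times\Gamma\times\{1,\dots,m\}\to B$ with a uniformly random last argument.

Let $K$ produce independent uniform states in $B\times\Gamma\times\{1,\dots,m\}$, with a constant observation map. Consider

$$\exists^+\pi_1.\ \exists\pi_2.\ \exists^+\pi_3{\sim}\pi_1.\ \exists\pi_4.\ \psi.$$

Here the LTL formula $\psi$ says that the $B$-components of $\pi_4$ form an accepting run under $g$, using the letters of $\pi_2$ and the numbers of $\pi_3$. This sentence holds iff some word is accepted with positive probability. ∎

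## VI. Diagnosability, Detectability and Opacity in Bayesian HyperLTL

Let $F$ label an absorbing set of fault states, and let $S$ label the secret states. We write $o^i,x^i,F^i,S^i$ for the atoms on $\pi_i$. Unless indicated otherwise, a Bayesian quantifier on $\pi_2$ is conditioned on the observation of $\pi_1$.

| Property | Sentence | From Theorems 4 and 5 |
|---|---|---|
| A-diagnosability, almost-sure form | $\forall^1\pi_1.\forall\pi_2.[\lozenge F^1\wedge\square(o^1=o^2)\to\lozenge F^2]$ | decidable |
| A-detectability, almost-sure form | $\forall^1\pi_1.\lozenge\square\forall\pi_2.[\boxminus(o^1=o^2)\to x^1=x^2]$ | decidable |
| Non-uniform AA-diagnosability | $\forall^1\pi_1.\forall^1\pi_2.[\lozenge F^1\to\lozenge F^2]$ | P |
| AA-detectability | $\forall^1\pi_1.\forall^{\lim}\pi_2.\ x^1=x^2$ | P |
| Bayesian I-detectability | $\forall^1\pi_1.\forall^1\pi_2.\ x^1=x^2$ | P |
| Bayesian delayed detectability | $\forall^1\pi_1.\forall^1\pi_2.\ \square(x^1=x^2)$ | P |
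| Bayesian weak detectability | $\exists^+\pi_1.\forall^{\lim}\pi_2.\ x^1=x^2$ | PSPACE |
| Bayesian initial-state opacity | $\forall^1\pi_1.\exists^+\pi_2.\ \neg S^2$ | PSPACE-complete |
| Bayesian infinite-step opacity | $\forall^1\pi_1.\square\exists^+\pi_2.\ \neg S^2$ | decidable |

Dedicated algorithms exist for several rows, including the first four [3]–[5], [7] and initial-state opacity [9]. Here they are instances of one procedure.

The first row says, by König's lemma, that almost every faulty run is eventually known to be faulty. The second says that the current-state estimate almost surely becomes and remains a singleton.

For the third row, the posterior that no fault has yet occurred converges almost surely to $\kappa(y,\square\neg F)$. This follows from martingale convergence, because the indicators of "no fault so far" converge boundedly. The sentence thus says that this posterior vanishes on almost every faulty run.

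The fourth row says that the posterior of the true current state tends to one. By Theorem 3, convergence in probability gives the same property. The remaining rows define Bayesian counterparts of the notions in [1], and their meanings follow directly from (1) and (2).

**Example 3.** Let $a$ be an operator and $b$ an intruder with different sensors and the same clock. Consider

$$\forall^1\pi_1.\ \exists^+\pi_2{\sim_b}\pi_1.\ \exists^+\pi_3{\sim_a}\pi_2.\ \square\neg F^3.$$

It says that the intruder almost never becomes asymptotically certain that the operator is asymptotically certain of a fault. Theorem 5 verifies it in polynomial space, with no inclusion required between the two observers' information.

**Example 4.** Real-time estimation needs its own quantifier. Take a fully observed alphabet $\{a,b,c\}$ and the nondeterministic transitions

$$0\xrightarrow{a}1,\qquad0\xrightarrow{a}2,\qquad1\xrightarrow{b}0,\qquad2\xrightarrow{c}0,$$

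where $0$ is initial and the first two transitions have probability $1/2$. The infinite observation determines the run, so all observation-equivalent runs satisfy $\lozenge\square(x^1=x^2)$. Yet after every $a$, the current state is either $1$ or $2$ with equal posterior probability.

Modeling the two $a$-transitions as distinct events with the same mask gives a plant in the sense of [1]. It satisfies the formulae proposed there for strong and weak detectability, but has neither property. We have not used those two characterizations.

## VII. Concluding Discussions

For finite stochastic systems whose observers share a clock, the program of [1] extends to qualitative Bayesian inference. One procedure verifies every sentence of the logic, and the alternation depth of a prenex Bayesian sentence bounds its cost. The numerical probabilities matter only through the finite covering relations. Once these are known, verification is a problem about graphs and automata.

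Two questions are not settled here. We have proved no matching lower bounds for two or more alternations. For observers with different unobservable events, Corollary 2 covers nested beliefs about a run, but not formulae that compare several runs instant by instant.
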